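# Maximizing misinformation restriction on trees with many sources

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximizing misinformation restriction (MMR) problem asks which users to remove, within a budget, to reduce as much as possible the spread of misinformation before a deadline under the linear threshold model. It has a fully polynomial-time approximation scheme (FPTAS) when the network is a tree rooted at a single source. We ask what happens when the tree contains many sources. We show that the problem becomes strongly NP-hard and has no FPTAS unless P = NP. Nevertheless, we design a deterministic polynomial-time approximation scheme for all networks whose non-source nodes induce a forest, with arbitrary weights, costs and deadline. The exponent of its running time is polynomial in $1/\epsilon$. Under the Gap Exponential Time Hypothesis, this exponent cannot be $o(1/\epsilon)$. Both lower bounds are caused by the deadline: without it, these networks admit an FPTAS.

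**Keywords** Approximation scheme · Social networks · Misinformation · Linear threshold model · Trees

## 1 Introduction

A false story seldom enters a social network at a single point. Many accounts post it, and a platform that wants to limit the damage can suspend only a few users. Pham et al. (2018) modelled this task as the *Maximizing Misinformation Restriction* (MMR) problem, in which users have removal costs and propagation stops after $d$ hops. They gave an FPTAS for a tree rooted at one source, and a constant-factor approximation for general networks.

Their general algorithms handle several sources by merging them into one. Merging creates cycles, however, so it does not extend the FPTAS to a tree with several sources. The difference is substantial. With one source, the benefits of incomparable nodes add up. With many, a path may climb through one removed node and descend through another, and the resulting overlap depends on the deadline.

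In this paper we determine which kind of approximation scheme survives. We call an instance a *forest instance* if its non-source nodes induce a forest when directions are ignored. Our contributions are as follows.

- MMR is strongly NP-hard on trees with many sources and has no FPTAS unless P = NP. Under the Gap Exponential Time Hypothesis (Gap-ETH), it has no $(1-\epsilon)$-approximation running in time $f(\epsilon)n^{o(1/\epsilon)}$ (Theorem 1).
- Without a deadline, forest instances have an FPTAS (Theorem 2). This follows by a standard method and identifies the cause of the hardness.
- Our main result is a deterministic polynomial-time approximation scheme (PTAS) for forest instances with an arbitrary deadline. Its running time is $n^{O(\epsilon^{-5}\log(1/\epsilon))}$ times a polynomial in the input length (Theorem 3).

### 1.1 Related work

Kempe et al. (2003) gave the live-edge description of the linear threshold (LT) model. Khalil et al. (2014) proved that the reduction of influence is submodular under edge removal, and Pham et al. (2018) extended this to node removal with a deadline. On forest instances the objective can be evaluated exactly, so the algorithm of Sviridenko (2004) has ratio $1-1/e$. To our knowledge, this was the best polynomial-time guarantee for trees with many sources and an arbitrary deadline.

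Related problems have been studied on trees. Liu and Tao (2026) treat influence maximization on in- and out-arborescences, without a deadline. Aringhieri et al. (2019) give exact algorithms for special cases of the distance critical node problem, where deleted nodes separate nearby pairs.

Our scheme borrows several ideas. Guessing and then verifying the coefficients of a quadratic objective goes back to Arora et al. (1999). Lampis (2014) used randomness to keep rounding errors from accumulating in dynamic programs. Our estimator is that of Horvitz and Thompson (1952). Lemma 2(b) adapts Hart's minimax argument for calibrated forecasting (see Foster and Vohra 1998). The new ingredient is a stochastic game that combines these tools with only $O(\log n)$ bits of state for fixed $\epsilon$.

### 1.2 Organization

Section 2 defines the model and the problem. Section 3 proves the lower bounds, and Sect. 4 presents the algorithms. Section 5 concludes. Two sampling lemmas are proved in the Appendix.

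## 2 Model and problem definitions

Table 1 lists the symbols used most often.

**Table 1** Table of symbols

| Notation | Description |
|---|---|
| $n$, $S$ | Number of nodes and set of sources |
| $d$, $c(\cdot)$, $L$ | Deadline, removal costs and budget |
| $h(A)$ | Benefit of removing $A$ |
| $w(x\to y)$ | Product of the weights on the tree path from $x$ to $y$ |
| $W(s,r)$ | Weight of the source–user pair $(s,r)$ |
| $T_v$ | Subtree rooted at $v$ |
| $\eta$, $\theta$ | Accuracy parameters, with $\theta=\eta/n^3$ |

### 2.1 Diffusion model

A network is a directed graph $G=(V,E,w)$ with nonnegative rational weights. The weights entering each node sum to at most 1. Nodes outside the source set $S$ are called *users*.

Each user draws an independent uniform threshold from $[0,1]$. The sources are active at the start. In each of $d$ rounds, a user becomes active if the weight from its active in-neighbours reaches its threshold. Removing nodes leaves the other weights unchanged.

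The *benefit* $h(A)$ is the decrease in the expected number of active nodes when $A\subseteq V\setminus S$ is removed. Call a simple directed path *valid* if it starts at a source, contains no other source, and has between 1 and $d$ arcs. The live-edge description gives (Kempe et al. 2003; Pham et al. 2018)

$$h(A)=\sum_{P\text{ valid},\ P\cap A\ne\emptyset}\ \prod_{e\in P}w(e). \tag{1}$$

### 2.2 Problem definition

**Definition 1** (MMR) Given $G$, $S$, $d$, nonnegative costs $c$ and a budget $L$, find $A\subseteq V\setminus S$ with $c(A)\le L$ that maximizes $h(A)$. The instance is a *forest instance* if $G-S$ is a forest when directions are ignored and antiparallel arcs count as one edge.

Forest instances include trees with any set of sources, as well as the networks obtained by merging those sources.

We put a forest instance into the following form. Replace the sources by one private source for each user $v$, whose arc carries the total weight from $S$ to $v$. Give all missing arcs weight 0, and join the components by edges of weight 0. By (1), $h$ is unchanged, and the number of nodes at most doubles. Our algorithms may therefore assume that $G$ is a tree in which all arcs entering sources have weight 0.

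## 3 Hardness and complexity

Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some constants $\alpha,\delta>0$, no $O(2^{\alpha N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses.

We use two consequences of the standard linear-size reductions (Papadimitriou and Yannakakis 1991). Max-Cut is NP-hard on graphs of bounded degree. Under Gap-ETH, there are $\alpha,\delta>0$ such that, on bounded-degree graphs with $m$ edges, a cut within $\delta m$ of the maximum cannot be found in time $O(2^{\alpha m})$.

**Theorem 1** *On trees with many sources, where an edge may carry arcs in both directions,* MMR *is strongly NP-hard and has no FPTAS unless P = NP. Under Gap-ETH it has no $(1-\epsilon)$-approximation with running time $f(\epsilon)n^{o(1/\epsilon)}$, for any function $f$.*

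*Proof* Take a bounded-degree graph with $m$ edges and no isolated vertex. Introduce a *left* variable $x_a$ for each vertex and a *right* variable $y_e$ for each edge. For $e=ab$, write the clauses

$$x_a\vee\neg y_e,\qquad \neg x_a\vee y_e,\qquad x_b\vee y_e,\qquad \neg x_b\vee\neg y_e .$$

The best value of $y_e$ satisfies four of them if $e$ is cut, and three otherwise. It therefore suffices to approximate the maximum number of satisfied clauses additively. There are $M=4m$ clauses and $N\le 2M$ variables. Each variable occurs in at most $\Delta=O(1)$ clauses.

*Construction* Fix an integer $1\le q\le M$, and put

$$e_j=\lfloor (M-j)/q\rfloor,\qquad d=2M+8,\qquad \xi=1/(N+\Delta+3).$$

Create a hub. For each variable, create a junction adjacent to the hub and two *literal nodes* adjacent to the junction. These edges have weight $\xi$ in both directions.

We attach two kinds of gadget to literal nodes. A *feeder* of length $t\ge2$ and strength $a$ is a directed path of $t$ arcs from a new source to the literal node. Its first weight is $a$, its last is $\xi$, and the others are 1. An *audience* of size $k$ at distance $t$ is a directed path of $t-1$ arcs leaving the literal node, followed by $k$ leaves, with all weights 1.

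- For each variable, attach a feeder of length $d-3$ and strength 1 to the positive literal. Attach an audience of size $H$ at distance 1 to the negative literal.
- Let clause $j$ be $\lambda\vee\lambda'$, with $\lambda$ left and $\lambda'$ right. Attach feeders of strength $\zeta2^{-e_j}$, of length $2j+1$ to $\lambda$ and of length $2j$ to $\neg\lambda$. Attach audiences of size $R2^{e_j}$, at distance $d-4-(2j-1)$ to $\lambda'$ and at distance $d-4-2j$ to $\neg\lambda'$.
- Literal nodes cost 1, all other users cost $N+1$, and $L=N$.

Let $n_0=O(M^2)$ be the number of nodes that are not audience leaves. Set

$$U=2(n_0+1),\quad P=4q\Delta U,\quad H=P/\xi^3,\quad \zeta=1/(2MNH),\quad R=U/(\zeta\xi^5).$$

This is a legal LT network on a tree with $n\le2^{M/q}M^{O(1)}$ nodes.

*The objective* A variable feeder reaches only one audience by the deadline, namely that of its own variable. These paths contain both literal nodes and have total weight $P$.

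A feeder of clause $i$ reaches an audience of clause $j$ always if $i<j$, and never if $i>j$. For $i=j$, only the feeder at $\neg\lambda$ reaches an audience, namely the one at $\neg\lambda'$. Each such feeder–audience pair has total weight $U2^{e_j-e_i}$.

The remaining valid paths end at one of the $n_0$ other nodes, or run from a clause feeder to a variable audience. Their total weight is at most $n_0+2MNH\zeta=U/2$.

For feasible $A$, let $\nu(A)$ count the variables with a literal node in $A$. Let $\Phi(A)$ be the sum of $2^{e_j-e_i}$ over the clause feeder–audience pairs above that $A$ blocks. Then

$$\tilde h(A):=P\nu(A)+U\Phi(A)\quad\text{satisfies}\quad 0\le h(A)-\tilde h(A)\le U/2 .$$

Each exponent is shared by at most $q$ clauses. Hence one clause feeder or audience contributes at most $4q$ to $\Phi$, and one literal node contributes at most $4q\Delta$. In particular, $h\le C_0qMU$ for a constant $C_0$.

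*Recovering an assignment* Suppose some variable has no literal node in $A$. Add one. If this exceeds the budget, another variable has both literal nodes in $A$, and we discard one of them. The step gains $P$ and loses at most $4q\Delta U=P$. We may therefore assume, without decreasing $\tilde h$, that $A$ contains exactly one literal node of each variable.

Declare the surviving literals true. Each clause keeps one feeder and one audience, so the pairs with $i<j$ contribute a constant to $\Phi$. The pair with $i=j$ is blocked exactly when clause $j$ is satisfied. Thus $\tilde h/U$ is a constant plus the number of satisfied clauses. A $(1-\epsilon)$-approximate set consequently yields an assignment within $\epsilon C_0qM+1/2$ of the optimum.

For $q=M$, the size and all numbers are polynomially bounded, and $\epsilon=1/(4C_0M^2)$ yields an optimal assignment. This proves the first two claims.

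For the last claim, let $q$ be a large constant and $\epsilon=\delta/(8C_0q)$. The error is at most $\delta m$ for large $m$. The running time $f(\epsilon)n^{o(q)}$ is $O(2^{\alpha m})$ once $q$ is large enough, contradicting Gap-ETH. □

## 4 Approximation algorithms

Throughout this section the tree is rooted arbitrarily.

### 4.1 FPTAS without a deadline

**Theorem 2** *Forest instances with $d\ge n$ admit an FPTAS.*

*Proof* We use state trimming (see Woeginger 2000). Build each $T_v$ from $v$ by attaching the subtrees of its children one at a time. For a set $A$ in the current part, store whether $v\in A$, together with five numbers:

- the benefit inside the part;
- the weights of the paths from sources to $v$ that meet $A$ and that avoid $A$;
- the same two weights for the paths from $v$ to users.

Paths of length zero are included. No path is excluded by the deadline. Hence, after an attachment, each number is a sum of monomials with nonnegative coefficients and at most one factor from each of the two parts.

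Round the five numbers to powers of $1+\epsilon/n$, treating zero separately. Keep a cheapest set for each rounded state. There are polynomially many states, and the $n-1$ attachments lose a total factor of at most $(1+\epsilon/n)^n\le 1/(1-\epsilon)$. □

### 4.2 PTAS for an arbitrary deadline

**Theorem 3** *For every $0<\epsilon\le1/2$, a deterministic algorithm finds a feasible $(1-\epsilon)$-approximate solution of any forest instance in time $n^{O(\epsilon^{-5}\log(1/\epsilon))}$ times a polynomial in the input length.*

With a deadline, the path weights in Sect. 4.1 become functions of time. One such function can be rounded to $O(\log n)$ bits, but repeated rounding compounds the error.

We instead let a *planner* announce each rounded function once, and let an *auditor* test the announcement. Their moves place linear prices on the nodes further down. We remember only a random sample of these prices, and never round them again.

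Let $\eta=1/\lceil25/\epsilon\rceil$ and $\theta=\eta/n^3$. We assume $n\ge1/\eta$, since otherwise exhaustive search suffices.

#### 4.2.1 Preprocessing

**Lemma 1** *One can list $n^{O(1/\eta)}$ choices of integer or infinite costs and a budget $K\le n^2$ with the following properties. Every newly feasible set was originally feasible, and one choice has optimum at least $(1-\eta)\mathrm{OPT}$.*

*Proof* Let $A^*$ be optimal. If $|A^*|\le1/\eta$, guess it, give its nodes cost 0, and give all others infinite cost.

Otherwise guess the set $H$ of its $1/\eta$ most expensive nodes, and let $\gamma$ be their least cost. By (1), some $v\in H$ satisfies $h(A^*\setminus v)\ge(1-\eta)h(A^*)$. Guess $v$ as well.

Give $H\setminus v$ cost 0. Give any other user $x$ cost $\lceil nc(x)/\gamma\rceil$ if $c(x)\le\gamma$, and infinite cost otherwise. Set

$$K=\min\{n^2,\lfloor n(L-c(H\setminus v))/\gamma\rfloor\}.$$

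If $\gamma=0$, read both quotients as 0. We list only guesses with $c(H)\le L$.

A newly feasible set has original cost at most $c(H\setminus v)+\gamma K/n\le L$. The set $A^*\setminus v$ is newly feasible: it has new cost at most $n^2$, rounding adds at most $n$ units, and dropping $v$ frees at least $n$ units. □

Fix one of these choices. A user is *removable* if its cost is at most $K$. Let $h_{\max}$ be the largest benefit of a single removable node. We may assume $h_{\max}>0$, and we divide all benefits by it. The optimum is then at least 1.

For a source $s$ and a user $r$, put

$$W(s,r)=W(r,s)=\frac{w(s\to r)}{h_{\max}}\,\mathbf 1[\operatorname{dist}(s,r)\le d].$$

Put $W=0$ for two nodes of the same type. For any node $o$, let $\omega(s,o)=w(s\to o)/h_{\max}$ and $\omega(r,o)=w(o\to r)$. If $o$ lies on the path from $s$ to $r$, then

$$W(s,r)=\omega(s,o)\,\omega(r,o)\,\mathbf 1[\operatorname{dist}(s,o)+\operatorname{dist}(o,r)\le d]. \tag{2}$$

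Always $\omega(r,o)\le1$. By (1) and the normalization,

$$\omega(s,o)\le1\quad\text{if the path from $s$ to $o$ has at most $d$ arcs and contains a removable node.} \tag{3}$$

#### 4.2.2 Reduction to antichains

Let $h_\rho$ be the benefit counted only on paths inside $T_\rho$. Let $Y\subseteq T_\rho$ be an *antichain*, meaning that no node of $Y$ is an ancestor of another. A node is *covered* if it lies in $T_y$ for some $y\in Y$.

Let $\Gamma(Y)$ be the total weight of the source–user pairs in $T_\rho$ that have a covered end but do not lie in a common $T_y$. If $Y$ consists of the topmost nodes of $A\subseteq T_\rho$, then

$$h_\rho(A)=\Gamma(Y)+\sum_{y\in Y}h_y(A\cap T_y). \tag{4}$$

Indeed, a path that meets $T_y$ without lying inside it has one end in $T_y$ and passes through $y$.

A *plan* of budget $k$ is an antichain $Y$ of removable nodes, together with integers $k_y\ge c(y)$ of sum at most $k$. Given numbers $B(y,j)\ge0$, write $B(Y)=\sum_yB(y,k_y)$.

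**Proposition 1** *Given $\rho$, $k\le K$ and $B$, one can find, deterministically and within the time bound of Theorem 3, a plan $Y$ of budget $k$ such that every plan $Y^*$ of budget $k$ satisfies*

$$\Gamma(Y)+B(Y)\ge(1-21\eta)\Gamma(Y^*)+B(Y^*)-3\eta/n .$$

**Algorithm 1: PTAS for forest instances**

For each choice of costs from Lemma 1, process the nodes $\rho$ from the leaves upward.

1. For each $c(\rho)\le j\le K$, find the best set consisting of $\rho$ and one set $A(v,j_v)$ for each child $v$, subject to $c(\rho)+\sum_vj_v\le j$. Let $B(\rho,j)$ be its value under $h_\rho$.
2. For each $k\le K$, apply Proposition 1. Let $A(\rho,k)$ be the union of the sets that realize the chosen values $B(y,k_y)$.

Return the set $A(\text{root},K)$ of largest original benefit.

*Proof of Theorem 3* Once $\rho$ is removed, its children contribute additively. Step 1 is therefore an exact dynamic program over budgets.

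We claim that every $A\subseteq T_\rho$ of cost at most $k$ satisfies

$$h_\rho(A(\rho,k))\ge(1-21\eta)h_\rho(A)-3\eta|T_\rho|/n .$$

Let $Y^*$ be the set of topmost nodes of $A$, with $k_y=c(A\cap T_y)$. Induction on the children of $y$ gives

$$B(y,k_y)\ge(1-21\eta)h_y(A\cap T_y)-3\eta(|T_y|-1)/n .$$

Proposition 1 and (4) now give the claim. Since the normalized optimum is at least 1, the ratio is at least $1-24\eta$. Including Lemma 1, it is at least $1-25\eta\ge1-\epsilon$. □

It remains to prove Proposition 1. From now on we work inside $T_\rho$.

#### 4.2.3 Decomposition of the tree

We use heavy paths (Sleator and Tarjan 1983). The heavy path from $u$ repeatedly moves to a child with the largest subtree. Each node $v$ of this path carries a *node item* $\{v\}$, and a *subtree item* $T_{v'}$ for each child $v'$ off the path. Order the items from top to bottom.

By Gilbert and Moore (1959), one can efficiently build an ordered binary tree on these items in which item $I$ has depth at most $\log_2(|T_u|/|I|)+2$. Do this for $u=\rho$, and recursively inside every subtree item. A subtree item has at most half the nodes of $T_u$, so the total depth telescopes to $O(\log n)$.

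An internal node of one of these binary trees is a *split*. Its two children, viewed as sets of network nodes, are its upper and lower *halves*. Its *centre* $o$ is the path node carrying the last item of the upper half. Every path between the two halves passes through $o$. The halves containing a given node form a chain $Q_1\supset Q_2\supset\cdots$, and $Q_\ell$ has *level* $\ell$.

Let $Q$ be a half with sibling $Q'$, and let $x\in Q$. By (2),

$$D(x):=\sum_{x'\in Q'}W(x,x')=\omega(x,o)\,b(x).$$

Here $b(x)$ sums $\omega(x',o)$ over the nodes $x'\in Q'$ of the other type within distance $d$ of $x$. We add a subscript to indicate the level, and put $F_\ell(x)=D_1(x)+\dots+D_\ell(x)$.

A node $x$ is *eligible* in $Q$ if it lies in one of the subtree items that make up $Q$ and has a removable ancestor, possibly itself, in that item. Eligibility in $Q_\ell$ implies eligibility at all earlier levels. It also implies $F_\ell(x)\le1$, since all the paths counted pass through that ancestor.

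An eligible node is *relevant* if $D(x)\ge\theta$ and $b(x)\le1/\theta$. By (3), a relevant node also has $b(x)\ge\theta$. Every source has $b(x)\le n$, so an eligible source that is not relevant has $D(x)<\theta$.

Partition the relevant nodes of $Q$ into *classes* by their type and by $\lfloor\log_{1+\eta}b(x)\rfloor$. There are $O(\eta^{-1}\log n)$ classes. For $z\in[0,1]^{Q'}$, define

$$\operatorname{avg}_x(z)=\frac1{D(x)}\sum_{x'\in Q'}W(x,x')z_{x'},$$

with value 0 if $D(x)=0$. Two nodes of a class average over nested sets whose masses differ by a factor of at most $1+\eta$. Their averages therefore differ by at most $\eta$.

A *table* assigns a value in $\{0,\eta,\dots,1\}$ to each class. We evaluate it at a node through its class, with value 0 at irrelevant nodes. Let $[z]$ be the table that takes the least average in each class and rounds it down. For relevant $x$,

$$\operatorname{avg}_x(z)-2\eta\le[z]_x\le\operatorname{avg}_x(z). \tag{5}$$

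#### 4.2.4 Linearizing one split

Given an antichain $Y$, call a heavy path *reached* if no node of $Y$ is a proper ancestor of its top. Such a path contains at most one $y\in Y$. Put $Z=T_y$, or $Z=\emptyset$ if there is none. At the splits of this path, nodes outside $Z$ are called *free*.

Each half $Q$ defines a *direction*, consisting of the sources $s\in Q$ and the users $r\in Q'$. Put

$$\Gamma_Q(z)=\sum_{s,r\text{ not both in }Z}W(s,r)(z_s+z_r-z_sz_r).$$

Every pair is separated by exactly one split. If that split is on an unreached path, both ends lie under the same node of $Y$. On a reached path, this happens exactly when both lie in $Z$. Hence, for the indicator $z$ of the covered nodes,

$$\Gamma(Y)=\sum_{Q\text{ on reached paths}}\Gamma_Q(z). \tag{6}$$

Let $C_Q$ be the weight of the pairs of direction $Q$ with exactly one end in $Z$. If the lower half is contained in $Z$, then $\Gamma_Q=C_Q$.

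Suppose instead that the lower half is not contained in $Z$. Then $y$, if present, lies strictly below the centre. Call a vector with entries in $[0,1]$ *admissible* if it is 1 on $Z$ and 0 on free ineligible nodes. Indicators of covered nodes, and their averages, are admissible.

A *claim* $g$ and a *test* $\mu$ for direction $Q$ are tables on the user classes of $Q'$. Let $\hat\mu$ equal $\mu$ on free users and 1 on $Z$. Define *prices* on free nodes and a *bonus* by

$$\pi(r)=g_rD(r),\qquad \pi(s)=D(s)\operatorname{avg}_s(\hat\mu),$$

$$\beta_Q=\sum_{r\text{ free}}\mu_rD(r)\bigl(g_r+3\eta-\operatorname{avg}_r(\mathbf 1_Z)\bigr).$$

The *stored table* $\tau$ equals $g$ on these users and $[\hat\mu]$ on these sources. With $x$ ranging over the free nodes of the direction, define a *fee* and an affine substitute for $\Gamma_Q$:

$$\varphi_Q=\eta\sum_x\tau(x)D(x),\qquad \Lambda_Q(g,\mu;z)=C_Q+\beta_Q+\sum_xz_x\bigl(D(x)-\pi(x)\bigr).$$

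Write $a_r=\operatorname{avg}_r(z)$. Since $\sum_{s\text{ free}}z_sW(s,r)=D(r)(a_r-\operatorname{avg}_r(\mathbf 1_Z))$, expanding gives

$$\Lambda_Q-\Gamma_Q=\sum_{r\text{ free}}D(r)\Bigl(z_r(a_r-g_r)+\mu_r(g_r+3\eta-a_r)\Bigr). \tag{7}$$

**Lemma 2**

*(a) If $z$ is admissible and $g=[z]$, then $\Lambda_Q-\varphi_Q\ge(1-\eta)\Gamma_Q(z)$ for every test.*

*(b) Fix any claim $g$. For each test $\mu$, let $u^\mu$ be an admissible vector on the sources of $Q$. One can compute a distribution $\lambda$ on tests such that, with $\bar u=\sum_\mu\lambda_\mu u^\mu$, every admissible $v$ on the users of $Q'$ satisfies*

$$\sum_\mu\lambda_\mu\Lambda_Q(g,\mu;u^\mu,v)\le(1+5\eta)\Gamma_Q(\bar u,v)+(n+1)\theta .$$

*The time is polynomial in the number of tests and the input length.*

*Proof* Sums over $r$ range over free users unless stated otherwise.

(a) By (5) and (7), $\Lambda_Q\ge\Gamma_Q+\eta\sum_r\mu_rD(r)$. Also,

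$$\varphi_Q/\eta\le\sum_ra_rD(r)+\sum_{s\text{ free},\,r\in Z}W(s,r)+\sum_r\mu_rD(r).$$

The first two sums involve disjoint sets of pairs, and together they are at most $\Gamma_Q$. This proves (a).

(b) Define

$$\psi(\mu,u)=\sum_r\mu_rD(r)\bigl(g_r+3\eta-\operatorname{avg}_r(u)\bigr),\qquad e(u)=\sum_rD(r)\operatorname{avg}_r(u).$$

Consider the matrix game in which row $\mu$ earns $\psi(\mu^*,u^\mu)-\psi(\mu,u^\mu)+\eta e(u^\mu)$ against column $\mu^*$.

Given a mixed column strategy with mean $\bar\mu$, choose the row $\mu$ obtained by rounding $\bar\mu$ down to the grid. As $0\le\bar\mu-\mu\le\eta$, this row earns at least 0. By the minimax theorem, some mixed row strategy earns at least 0 against every column.

We find this strategy by linear programming. The matrix entries are polynomially bounded. We can therefore round the probabilities to a common denominator polynomial in $n$ and the number of tests, losing at most $\theta$. For every $\mu^*$ we obtain

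$$\sum_\mu\lambda_\mu\psi(\mu,u^\mu)\le\psi(\mu^*,\bar u)+\eta e(\bar u)+\theta .$$

By (7), $\Lambda_Q-\psi$ is independent of $\mu$ and affine in $u$. Moreover $e(\bar u)\le\Gamma_Q(\bar u,v)$. Hence

$$\sum_\mu\lambda_\mu\Lambda_Q(g,\mu;u^\mu,v)\le\Lambda_Q(g,\mu^*;\bar u,v)+\eta\Gamma_Q(\bar u,v)+\theta. \tag{8}$$

Now let $a_r=\operatorname{avg}_r(\bar u)$. Choose $\mu^*=1$ on the classes in which every node has $a_r>g_r+3\eta$, and $\mu^*=0$ on the others. We bound the term of $r$ in (7).

- If $\mu^*_r=1$, the term is $D(r)\bigl(3\eta-(1-v_r)(a_r-g_r)\bigr)\le3\eta v_rD(r)$.
- If $r$ is relevant and $\mu^*_r=0$, then $a_r\le g_r+4\eta$. The term is at most $4\eta v_rD(r)$.
- If $r$ is irrelevant, the term is $v_ra_rD(r)$. If $v_r>0$, then $r$ is eligible, so $D(r)<\theta$ or $b(r)>1/\theta$. In the first case the term is at most $\theta$. In the second, (3) applies to every source contributing to $a_r$, so $a_r\le n\theta\le\eta$.

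Since $\sum_rv_rD(r)\le\Gamma_Q(\bar u,v)$, we get $\Lambda_Q(g,\mu^*;\bar u,v)\le(1+4\eta)\Gamma_Q(\bar u,v)+n\theta$. Substituting in (8) proves (b). □

#### 4.2.5 Sampling the prices

We cannot afford to store the tables of all levels. Each level will be either *closed*, with no table, or *open*, with a table $\tau_\ell$. After the table of an open level is fixed, we draw a fresh integer $X_\ell\in\{0,\dots,\lceil\log_2(1/\theta)\rceil\}$ with $\Pr[X_\ell\ge i]=2^{-i}$ in this range.

For $x$ relevant at level $\ell$, put

$$\kappa_\ell(x)=\max\left\{0,\left\lfloor\log_2\frac{\eta^2F_\ell(x)}{D_\ell(x)}\right\rfloor\right\}\le\log_2(1/\theta).$$

Call a level $\ell\le j$ *recent* for $x$ at level $j$ if $F_\ell(x)\ge\eta F_j(x)$. Define

$$\operatorname{est}_j(x)=\sum_\ell\tau_\ell(x)D_\ell(x)\,2^{\kappa_\ell(x)}\,\mathbf 1[X_\ell\ge\kappa_\ell(x)], \tag{9}$$

where the sum is over the open recent levels at which $x$ is relevant.

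The *record* of $Q_j$ lists, for each $\ell\le j$, either $X_\ell$ or the mark "closed". A table entry is *needed* at $Q_j$ if it occurs in (9), with a nonzero indicator, for some node eligible in $Q_j$. The needed entries are determined by $Q_j$ and its record. An entry that is not needed at $Q_j$ is never needed further down.

The *load* is the number of needed entries plus the sum of the recorded $X_\ell$. Closing levels can only lower it.

**Lemma 3** *For every half, the expected load when all levels are open is $O(\eta^{-4}\log n)$.*

**Lemma 4** *Suppose that the status and table of each level are chosen adaptively, but before its $X_\ell$ is drawn. Fix a node $x$, and take $\tau_\ell(x)=0$ except at open levels where $x$ is free. There is a random variable $\Xi(x)\ge0$ with*

$$\mathbb E\,\Xi(x)\le\eta\,\mathbb E\sum_\ell\tau_\ell(x)D_\ell(x)$$

*such that, simultaneously for all $j$,*

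$$\sum_{\ell\le j}\tau_\ell(x)D_\ell(x)-\operatorname{est}_j(x)\le5\eta F_j(x)+\Xi(x).$$

Both lemmas are proved in the Appendix. By Lemma 3 and Markov's inequality, we can fix $J=\Theta(\eta^{-5}\log n)$ such that the load of any given half exceeds $J$ with probability at most $\eta$.

#### 4.2.6 The game

The planner maximizes the expected total payment in the following game, and the auditor minimizes it. Play begins by entering $T_\rho$ with budget $k$, level $j=0$ and an empty record.

**Algorithm 2: Rules of the game**

1. *Entering $T_u$ at level $j$.* The planner may choose one removable $y$ on the heavy path from $u$ and spend $k_y\ge c(y)$ of the current budget. This sets $Z=T_y$ and earns
$$(1+19\eta)B(y,k_y)+\sum_{x\in Z}\Bigl(\sum_{\ell\le j\text{ open}}D_\ell(x)-\operatorname{est}_j(x)\Bigr).$$
Otherwise $Z=\emptyset$. Play moves to the root of the binary tree of this heavy path.
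2. *Stopping or descending.* Play stops at a node item and at any set contained in $Z$. Any other subtree item is entered by Step 1.
3. *At a split.* The planner divides the budget between the halves and earns $C_Q$ for both directions.
   - If the lower half lies in $Z$, or the current load exceeds $J$, the new level is closed.
   - Otherwise it is open. The planner chooses both claims, and then the auditor chooses both tests. The planner earns $\beta_Q-\varphi_Q$ for both directions. Each half then draws its own $X_\ell$.

   Play continues separately in both halves.

The planner's choices form a plan $Y$ of budget $k$.

*Complexity* A *position* consists of the current place in the decomposition, the set $Z$, the budget, the record and the needed entries. It contains everything required by later payments, because the nodes of $Z$ in Step 1 are eligible at level $j$ whenever $j\ge1$.

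The load never exceeds $J+O(\eta^{-1}\log n)$. Hence there are $2^{O(J)}$ records and $(1/\eta+1)^{O(J)}$ assignments to needed entries. The numbers of positions and moves are $n^{O(\eta^{-5}\log(1/\eta))}$. Backward induction computes the value $\mathrm{val}$ of the game, and optimal planner moves, within the required time.

Consider any play, and let $z$ indicate the covered nodes. Let $j(x)$ be the level at which $x$ becomes covered in Step 1. Among the levels played, $x$ is free exactly at those up to $j(x)$. The total payment therefore equals

$$(1+19\eta)B(Y)+\sum_{Q\text{ closed}}C_Q+\sum_{Q\text{ open}}(\Lambda_Q-\varphi_Q)+\sum_{x\text{ covered}}\Bigl(\sum_{\ell\le j(x)\text{ open}}\pi_\ell(x)-\operatorname{est}_{j(x)}(x)\Bigr). \tag{10}$$

**Lemma 5** *Every plan $Y^*$ of budget $k$ satisfies $\mathrm{val}\ge(1-2\eta)\Gamma(Y^*)+(1+19\eta)B(Y^*)$.*

*Proof* Let the planner follow $Y^*$ and always claim $[z]$. Then $z$ and the levels $j(x)$ are fixed. Each factor $2^\kappa\mathbf 1[X\ge\kappa]$ in (9) has conditional mean 1, and $\pi_\ell\ge\tau_\ell D_\ell$. Thus the last sum in (10) has nonnegative expectation.

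A direction whose split has its lower half in $Z$ contributes $C_Q=\Gamma_Q$. Any other direction is open with probability at least $1-\eta$. When open, it contributes at least $(1-\eta)\Gamma_Q$ by Lemma 2(a). When closed, it contributes $C_Q\ge0$. Summing with (6) proves the lemma. □

*Proof of Proposition 1* Let the planner play optimally. We define a randomized auditor from the last positions backward.

Consider an open split after the planner's move. The test for direction $Q$ affects the subsequent position in $Q$ only. For each test $\mu$, let $u^\mu_s$ be the probability that source $s\in Q$ is eventually covered after that test. These probabilities are known from the later positions. The auditor draws $\mu$ from the distribution of Lemma 2(b), independently for the two directions.

Given the position and the planner's move, the two halves evolve independently. Let $v$ be the vector of covering probabilities of the users of $Q'$. Then the conditional expectation of $\Gamma_Q(z)$ is $\Gamma_Q(\bar u,v)$, and that of $\Lambda_Q$ is the left side of Lemma 2(b).

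There are at most $2(n-1)$ directions, and $C_Q\le\Gamma_Q$. By (6),

$$\mathbb E\Bigl[\sum_{Q\text{ closed}}C_Q+\sum_{Q\text{ open}}\Lambda_Q\Bigr]\le(1+5\eta)\,\mathbb E\,\Gamma(Y)+2n^2\theta .$$

A covered node $x$ is eligible at all levels up to $j(x)$. At each open one among them,

$$\pi_\ell(x)\le\tau_\ell(x)D_\ell(x)+2\eta D_\ell(x)+\theta .$$

For users this holds by definition, for relevant sources by (5), and for the other sources because $D_\ell(x)<\theta$. By Lemma 4, the last sum in (10) is at most

$$7\eta\sum_{x\text{ covered}}F_{j(x)}(x)+\sum_x\Xi(x)+n^2\theta .$$

The first sum counts only pairs that contribute to $\Gamma(Y)$, each at most twice. The expectation of the second sum is at most the expected total fee, which (10) subtracts. The optimal planner earns at least $\mathrm{val}$ in expectation, so

$$\mathrm{val}\le(1+19\eta)\,\mathbb E[\Gamma(Y)+B(Y)]+3n^2\theta .$$

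Combine this with Lemma 5. Since $(1-2\eta)/(1+19\eta)\ge1-21\eta$ and $3n^2\theta=3\eta/n$, the required inequality holds in expectation.

Finally, we fix the random choices from the top down by conditional expectations. For each position, tabulate the covering probabilities and the expected contribution to $\Gamma(Y)+B(Y)$ of the subsequent play. At any stage, the unfinished plays are independent and concern disjoint sets. Each term of a split already passed involves nodes from two different halves, so its expectation follows from the covering probabilities. Every conditional expectation is thus computable from the tabulated values, and we choose outcomes that never decrease it. □

## 5 Conclusion

MMR has an FPTAS on a tree rooted at a single source, and on forest instances without a deadline. With many sources and a deadline it still has a PTAS. It then has no FPTAS unless P = NP, and under Gap-ETH the exponent of any scheme cannot be $o(1/\epsilon)$.

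The scheme is a theoretical result, and we have not implemented it. It remains open to close the gap between the exponents $1/\epsilon$ and $\epsilon^{-5}\log(1/\epsilon)$, and to decide whether a PTAS exists for networks of bounded treewidth.

## Appendix

*Proof of Lemma 3* Fix $Q_j$. Each $X_\ell$ has mean at most 1, so their sum has mean $O(\log n)$.

Consider an entry of level $\ell$ that can be needed. Among the nodes of its class that are eligible in $Q_j$ and for which $\ell$ is recent, choose a *witness* $x$ with least $\kappa_\ell(x)$. The entry is needed with probability

$$2^{-\kappa_\ell(x)}\le\frac{2D_\ell(x)}{\eta^2F_\ell(x)}\le\frac2{\eta^3}\cdot\frac{D_\ell(x)}{F_j(x)} .$$

It suffices to show that the ratios $D_\ell(x)/F_j(x)$ sum to $O(\eta^{-1}\log n)$ over all entries.

Let $p^-$ and $p^+$ be the path nodes carrying the first and last items of $Q_j$. For each $\ell\le j$, one of these two nodes lies on all paths from $Q_j$ to the centre of level $\ell$. Assign the level to that node. Fix $p\in\{p^-,p^+\}$ and one node type, and consider only the corresponding entries.

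For these levels,

$$D_\ell(x)=\omega(x,p)\,f_\ell(t),\qquad t=\operatorname{dist}(x,p).$$

Here $f_\ell(t)$ is $b_\ell(x)$ times the weight of the path between $p$ and the centre, taken in the appropriate direction. The function $f_\ell$ is nonincreasing. Let $f=\sum_\ell f_\ell$. The ratio of a witness is at most $f_\ell(t)/f(t)$. By relevance and (3), a witness also has $\theta\le f_\ell(t)\le1/\theta$.

Witnesses with $f(t)>\theta^{-2}$ contribute at most $\theta$ each, hence at most $n^2\theta\le1$ in total. Divide the others into $O(\log n)$ groups according to $2^i\le f(t)<2^{i+1}$.

Let $t_0$ be the least distance in one group. Witnesses of the same level belong to different classes, so their values $f_\ell(t)$ sum to at most

$$f_\ell(t_0)\Bigl(1+\sum_{a\ge0}(1+\eta)^{-a}\Bigr)\le3f_\ell(t_0)/\eta .$$

Summing over levels, the group contributes at most $3f(t_0)/(\eta2^i)\le6/\eta$. This proves the lemma. □

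*Proof of Lemma 4* We omit $x$ from the notation. Put

$$\Delta_\ell=\tau_\ell D_\ell\bigl(1-2^{\kappa_\ell}\mathbf 1[X_\ell\ge\kappa_\ell]\bigr),$$

with $\Delta_\ell=0$ when $\tau_\ell=0$. Conditionally on everything before $X_\ell$ is drawn, $\Delta_\ell$ has mean zero and variance

$$\tau_\ell^2D_\ell^2(2^{\kappa_\ell}-1)\le\eta^2F_\ell\,\tau_\ell D_\ell .$$

Hence $M_j=\sum_{\ell\le j}\Delta_\ell/\sqrt{F_\ell}$ is a martingale, where $0/0=0$. Let $M^*=\max_j|M_j|$. Doob's inequality gives

$$\mathbb E(M^*)^2\le4\eta^2\,\mathbb E\sum_\ell\tau_\ell D_\ell .$$

So $\Xi=(M^*)^2/(4\eta)$ has the required expectation.

The recent levels at $j$ form an interval $i,\dots,j$. The earlier levels contribute at most $F_{i-1}\le\eta F_j$ to $\sum_\ell\tau_\ell D_\ell$. Since $F_\ell$ is nondecreasing, summation by parts gives

$$\sum_{\ell=i}^j\Delta_\ell=\sum_{\ell=i}^j\sqrt{F_\ell}\,(M_\ell-M_{\ell-1})\le2\sqrt{F_j}\,M^*\le4\eta F_j+\Xi .$$

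Adding the two bounds proves the lemma. □
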